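# Inference of a Hopfield pattern from measurements related by a phylogeny

Claude

*Autonomous unpublished manuscript*

**Abstract.** The configurations used in inverse problems are seldom independent: proteins share ancestors, and successive states of a network resemble each other. We study a Hopfield model of $N$ spins with one pattern, in zero field and in the paramagnetic phase, evolving by Glauber dynamics along a known tree. Only some of the nodes are measured. For trees with $O(N)$ nodes, bounded branch lengths and no large accumulation of nodes, we prove an exact formula for the inference entropy and a criterion for partial recovery of the pattern. Both depend on the tree only through the spectrum of a matrix built from the reconstruction of ancestors. When the sum of the squared eigenvalues, each truncated at a constant, exceeds $N$ by a fixed factor, a polynomial-time algorithm succeeds. Dependence can help: on a complete binary tree with branches of length $\ell$, the learning threshold of a centered pattern vanishes exactly when $(1-\beta)\ell\le\frac14\ln2$, for $\beta\neq0$.

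## 1. Biological motivation and related models

Groups of coevolving amino acids and assemblies of neurons can both be described as patterns of a Hopfield model. A basic question is how many measurements are needed to find them. Sessak [1, Chap. 7] answered it for independent measurements by computing the entropy of the posterior with the replica method. For a binary pattern and $L=\alpha N$ paramagnetic measurements, recovery starts at $\alpha_c=(1/\beta-1)^2$.

The conclusion of [1] points out that biological data violate independence, and asks how much a common history interferes with inference and whether it can be worked around. We answer both questions for a single pattern.

### 1.1 Some results from the literature

The replica calculation is developed further in [2, 3]. Its Gaussian counterpart is the spiked covariance model, whose spectral threshold [4] and mutual information [5] are known rigorously. For independent non-Gaussian entries, the score function reduces the problem to a Gaussian one [6].

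The effect of phylogeny has been studied with approximate likelihoods [7], random matrices [8], Gaussian models [9] and simulations [10]. In [11] it was observed to help in the inference of interaction partners. We know of no exact result for the inference entropy in this setting. The difficulty is that the sites interact, the measurements are dependent, and the likelihood is a sum over all unmeasured histories.

We borrow the adaptive interpolation of Barbier and Macris [12], Lindeberg's replacement method [13], and the weighting of principal components [14]. Our local statistics are a nonlinear analogue of Felsenstein's contrasts [15].

### 1.2 The Hopfield model on a tree

The entries of the pattern $\xi\in\mathbb R^N$ are independent, with a finitely supported law $\pi$ of second moment $1$ and entropy $H(\pi)$. Fix $\beta<1$ and put $\gamma=1-\beta$. Negative $\beta$, a repulsive pattern, is allowed. The Boltzmann weight of $\sigma\in\{\pm1\}^N$ is proportional to
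$$\exp\Big(\frac\beta N\sum_{i<j}\xi_i\xi_j\sigma_i\sigma_j\Big).$$

Let $T=T_N$ be a rooted forest with branch lengths, and let $d$ be the distance along it, infinite between different trees. Given $\xi$, the roots receive independent Boltzmann samples. Each branch then evolves independently from its upper end, for a time equal to its length. Every spin is redrawn at rate one, with mean $\tanh h_i$, where
$$h_i=\frac{\beta\xi_i}N\sum_{j\ne i}\xi_j\sigma_j .$$

We measure $Y=(\sigma^v)_{v\in O}$ for an arbitrary set $O$ of nodes. The parameters $T,O,\beta,\pi$ are known. The *inference entropy* is the conditional entropy $S=H(\xi\mid Y)$. We assume:

**(H)** For some $K$, the forest has at most $KN$ nodes and its branch lengths lie in $(0,K]$. For all $R,\varepsilon>0$ there is $M$ such that, for large $N$, at most $\varepsilon N$ nodes have more than $M$ nodes within distance $R$.

The second condition holds whenever the degrees are bounded and the lengths are bounded below. It allows trees whose leaves remember the root.

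### 1.3 Results

At $\beta=0$, a single site gives a *neutral column* $s=(s_v)_{v\in T}$. Define the matrices
$$\Gamma_a(u,v)=a^{-1}e^{-a\,d(u,v)},\qquad \hat\Gamma(u,v)=\mathbb E[\hat s_u\hat s_v],\qquad\text{where }\hat s_v=\mathbb E[s_v\mid s_O].$$
Thus $\Gamma_1$ is the covariance of $s$, and $\hat\Gamma$ is that of the reconstructed spins. Let $\theta_j$ be the eigenvalues of
$$\Gamma_1^{-1}(\Gamma_\gamma-\Gamma_1)\Gamma_1^{-1}\,\hat\Gamma .\tag{1}$$
They are real and larger than $-1$ (Section 3.1). Put
$$g_\theta(q)=\tfrac12[\theta q-\ln(1+\theta q)],\qquad G_N(q)=\frac1N\sum_jg_{\theta_j}(q).$$
The prior enters through
$$\psi(r)=\mathbb E\ln\int e^{\sqrt r\,\zeta a+r\xi_1a-ra^2/2}\,\pi(da),\qquad \psi^*(q)=\sup_{r\ge0}\Big[\frac{rq}2-\psi(r)\Big],$$
where $\zeta$ is a standard Gaussian variable.

**Theorem 1.** *For $\beta<1$, under (H),*
$$\frac SN=H(\pi)-G_N(1)+\max_{0\le q\le1}\big[G_N(q)-\psi^*(q)\big]+o(1).$$

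An estimator is a unit vector $\hat u$ computed from $Y$, possibly with randomization. It *recovers* the pattern if $\liminf\mathbb E(\hat u\cdot\xi)^2/N>0$. Recovery is *impossible* if this expectation tends to zero for every estimator.

**Theorem 2.** *Let $\beta<1$, let $\pi$ be centered, and assume (H).*

1. *If $\limsup G_N(q)<\psi^*(q)$ for every $q\in(0,1]$, recovery is impossible.*
2. *If $\liminf G_N(q)>\psi^*(q)$ for some $q$, recovery is possible.*
3. *If $\liminf N^{-1}\sum_j\min(\theta_j^2,A)>1$ for some constant $A$, a polynomial-time spectral algorithm recovers the pattern.*
4. *For a $\pm1$ pattern, if all $\theta_j\ge-\frac12$ and $\limsup N^{-1}\sum_j\theta_j^2\le1$, recovery is impossible.*

**Corollary 3.** *Suppose that $L$ configurations are measured, with $L/N\to\alpha>0$.*

*(a) For a $\pm1$ pattern with $0<\beta<1$, measured along one trajectory at intervals $\tau$, recovery is possible if and only if $\alpha>\alpha_c$. It is then possible in polynomial time. Here*
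$$\frac1{\alpha_c}=\int_{-\pi}^{\pi}\Big(\frac{f_\gamma(\omega)}{f_1(\omega)}-1\Big)^2\frac{d\omega}{2\pi},\qquad f_a(\omega)=\frac{\sinh a\tau}{a(\cosh a\tau-\cos\omega)} .$$

*(b) Let the prior be centered, let $0\ne\beta<1$, and measure the leaves of a complete binary tree with branch length $\ell$. If $\gamma\ell\le\frac14\ln2$, recovery is possible in polynomial time for every $\alpha>0$. Otherwise it is impossible for small enough $\alpha$.*

## 2. A simpler case: independent Gaussian measurements

We first fix some conventions. The composition of $\xi$, meaning its empirical law, has entropy $O(\ln N)$. Call a composition *typical* if its probability is at least $N^{-|\mathrm{supp}\,\pi|}$. Typical compositions have total probability $1-o(1)$ and converge uniformly to $\pi$.

We may therefore condition on a typical composition, so that $\xi$ is a uniform permutation of a fixed vector. We also rescale to $|\xi|^2=N$. This replaces $\beta$ by a sequence tending to $\beta$, which affects no estimate.

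We add an auxiliary measurement $W=\sqrt r\,\xi+\zeta$, with $\zeta$ standard Gaussian in $\mathbb R^N$, and write
$$\Phi_G(r)=\max_{0\le q\le1}\big[G(q)+rq/2-\psi^*(q)\big].$$
Let $\lambda_\theta$ be the density of $\mathcal N(0,1+\theta)$ relative to $\mathcal N(0,1)$. For numbers $\vartheta_j$ and vectors $y_j$, $j\le n$, put
$$\Lambda(\xi')=e^{\sqrt r\,W\cdot\xi'-Nr/2}\prod_{j\le n}\lambda_{\vartheta_j}\Big(\frac{\xi'\cdot y_j}{\sqrt N}\Big).\tag{2}$$
We denote by $\bar\Lambda$ its average over the prior of $\xi'$. To *clamp* means to replace each $\lambda$ by its nearest value $\lambda^B$ in $[e^{-B},e^B]$. An error $o_B(1)$ tends to zero as $B\to\infty$, uniformly in $N$.

**Proposition 4.** *Let $n=O(N)$ and let the $\vartheta_j$ lie in a fixed compact subset of $(-1,\infty)$. Given $\xi$, let the $y_j$ be independent with laws $\mathcal N(0,1+\vartheta_j\xi\xi^T/N)$. With $G=N^{-1}\sum_jg_{\vartheta_j}$,*
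$$N^{-1}\mathbb E\ln\bar\Lambda=\Phi_G(r)+o(1).$$
*Clamping adds an error $o_B(1)$.*

*Proof.* Let $\langle\cdot\rangle$ be any average over patterns that is independent of $y_j$ given $\xi$. Two observations hold uniformly in this average.

(A) The variable $\ln\langle\lambda_{\vartheta_j}\rangle$ is bounded in $L^2$, and clamping changes it by $o_B(1)$ in $L^1$. Indeed, for a standard Gaussian $y_j$ we have $\mathbb E\langle\lambda\rangle=1$ and $\ln\langle\lambda\rangle\ge\langle\ln\lambda\rangle$. So the logarithm has bounded moments of every order, with or without clamping. Also $\mathbb E\langle|\lambda-\lambda^B|\rangle=o_B(1)$. The actual law of $y_j$ has a density bounded in some $L^{1+c}$, and Hölder's inequality transfers both facts. Applying this to each $j$ in turn proves the assertion on clamping.

(B) On a compact subset of $(0,\infty)$ the logarithm is a uniform limit of polynomials. Hence $\mathbb E\ln\langle\lambda^B\rangle$ is determined, to any precision, by the joint law of the $\xi^a\cdot y_j/\sqrt N$ for boundedly many replicas $\xi^a$ drawn from $\langle\cdot\rangle$.

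*Concentration of the overlap.* Let $F_j(r)$ be $N^{-1}\mathbb E\ln\bar\Lambda$ with only the first $j$ vectors, and let $\langle\cdot\rangle$ be the corresponding posterior. Put $\xi^0=\xi$ and $Q_{ab}=\xi^a\cdot\xi^b/N$. By Bayes' rule the $\xi^a$ are exchangeable. By the I-MMSE identity [16], $2F_j'=\mathbb E\langle Q_{01}\rangle$ is nondecreasing with values in $[0,1]$. Also $F_0\to\psi$, by subadditivity of $H(\xi\mid W)$ and of the differential entropy of $W$.

Put $\mathcal L=Q_{01}+\zeta\cdot\xi^1/(2N\sqrt r)$. Gaussian integration by parts gives
$$\mathrm{Cov}(Q_{01},\mathcal L)=\mathrm{Var}\,Q_{01}-\tfrac12\mathrm{Cov}(Q_{01},Q_{12})\ge\tfrac12\mathrm{Var}\,Q_{01},$$
so $\mathrm{Var}\,Q_{01}\le4\,\mathrm{Var}\,\mathcal L$.

The function $N^{-1}\ln\bar\Lambda+3r/2$ is convex in $t=\sqrt r$. Its derivative is $2t(\langle\mathcal L\rangle+1)$, and its second derivative is at least $4Nt^2$ times the posterior variance of $\mathcal L$. Its law does not depend on $\xi$. Its variance is $O(1/N)$, by (A), the Efron–Stein inequality and the Gaussian Poincaré inequality. Integrating the second derivative, and bounding the first by difference quotients, gives $\int_a^b\mathrm{Var}\,\mathcal L\,dr\to0$ for $0<a<b$, uniformly in $j$.

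*Adding one vector.* If all overlaps equal $q$, the projections in (B) have the form $\sqrt q\,u+\sqrt{1-q}\,\zeta_a$, with $u\sim\mathcal N(0,1+\vartheta q)$. Averaging $\lambda_\vartheta$ over $\zeta_a$ gives $\lambda_{\vartheta q}(u)$, whose logarithm has mean $g_\vartheta(q)$. Writing $g_j=g_{\vartheta_j}$, we obtain from (A) and (B)
$$\max_j\int_0^b\big|N(F_j-F_{j-1})-g_j(2F_{j-1}')\big|\,dr\to0.\tag{3}$$

*Interpolation.* Each $g_j$ is convex and nondecreasing. Draw $r_n$ uniformly in $[r,r+\varepsilon]$ and define backwards
$$q_j=2F_{j-1}'(r_j),\qquad r_{j-1}=r_j+\tfrac2Ng_j'(p_j),$$
where either $p_j=p$ is constant or $p_j=q_j$. In both cases $r_j-r_n$ is nondecreasing in $r_n$, so $r_j$ has a density at most $1/\varepsilon$. Telescoping, with (3) and the monotonicity of $F_{j-1}'$, gives
$$F_n(r_n)=\psi(r_0)+\frac1N\sum_j\big[g_j(q_j)-q_jg_j'(p_j)\big]+o(1),$$
where the error is in mean over $r_n$.

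For constant $p$, use $\psi(r_0)\ge r_0p/2-\psi^*(p)$ and the convexity of $g_j$. The right side is then at least $G(p)+r_np/2-\psi^*(p)+o(1)$.

For $p_j=q_j$, put $p=2\psi'(r_0)$, so that $\psi(r_0)=r_0p/2-\psi^*(p)$. Since $g_j(q_j)+(p-q_j)g_j'(q_j)\le g_j(p)$, the same expression is now an upper bound. Letting $\varepsilon\to0$ ends the proof. ∎

## 3. Evaluation of the inference entropy

We will extract from $Y$ a family of vectors that behave like those of Proposition 4, and then show that they carry almost all the information.

### 3.1 Decomposition of the tree

Let $\mathcal H$ be the space of odd functions of the neutral column, with the $L^2$ scalar product. *White noise* is the centered Gaussian process whose covariance is this scalar product.

Let $(x_v)$ be the stationary Ornstein–Uhlenbeck process on $T$ with covariance $\Gamma_\gamma$. Define a linear Gaussian process $\Xi$ on $\mathcal H$ by $\Xi(s_v)=x_v$, and by an independent white noise on the orthogonal complement of the $s_v$. Its covariance is the positive definite operator $1+\mathcal K$, where
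$$\mathcal K=\sum_{u,v}\big[\Gamma_1^{-1}(\Gamma_\gamma-\Gamma_1)\Gamma_1^{-1}\big]_{uv}\,s_u\otimes s_v .$$
If $\Pi$ is the conditional expectation given $s_O$, then $\Pi\mathcal K\Pi$ has the same nonzero eigenvalues as (1). For any projector $\Pi'$, define $G_{\Pi'}$ like $G_N$, from the eigenvalues of $\Pi'\mathcal K\Pi'$.

Given a set $Z$ of nodes, detach every node of $Z$ from its children. The resulting components are the *pieces*. The *top* $t_k\in Z$ of piece $k$ is the parent of its highest node, unless that node is a root. We order the pieces so that each comes after the one containing its top.

Let $\mathcal H_k$ consist of the odd functions of the spins of piece $k$ and its top that have zero mean given $s_{t_k}$. For a piece with no top, the last condition is omitted. By the Markov property these spaces are orthogonal.

**Lemma 5.** *(a) The eigenvalues of any $\Pi'\mathcal K\Pi'$ satisfy $\sum\theta^2/(1+\theta)\le C|T|$, so the functions $G_{\Pi'}$ are uniformly Lipschitz. If two such operators differ by $\varepsilon N$ in trace norm, their functions differ by $O(\sqrt\varepsilon)$ on $[0,1]$.*

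*(b) Given $\Xi$ on the earlier spaces, its law on $\mathcal H_k$ depends only on $x_{t_k}$.*

*(c) For every $\varepsilon>0$ there is $M$ such that, for large $N$, one can choose $Z$ with pieces of at most $M$ nodes, and subspaces $\mathcal U_k\subset\mathcal H_k$, with these properties.*

- *The dimension of $\mathcal U_k$ is at most the size of the piece.*
- *Every $f\in\mathcal U_k$ depends only on measured spins and satisfies $\|f\|_\infty\le M\|f\|$.*
- *For such $f$, $\Xi(f)$ is independent of $x_{t_k}$, and its variance lies between $\|f\|^2/M$ and $M\|f\|^2$.*
- *If $\Pi^-$ projects on $\bigoplus\mathcal U_k$ and $\Pi^+$ is the conditional expectation given $s_{O\cup Z}$, then $\|(\Pi^+-\Pi^-)\mathcal K\|_1\le\varepsilon N$.*

The proof is in Appendix A. Since $\Pi^-\le\Pi\le\Pi^+$, the three compressions of $\mathcal K$ differ by $O(\varepsilon N)$ in trace norm. Hence
$$G_{\Pi^\pm}=G_N+O(\sqrt\varepsilon).\tag{4}$$

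The operator $\Pi^-\mathcal K\Pi^-$ is block diagonal. Choose orthonormal eigenfunctions $f_j$ within the spaces $\mathcal U_k$, with eigenvalues $\vartheta_j$. Applying a function $f$ to the column $(\sigma_i^v)_v$ of every site $i$ gives a vector $y(f)\in\mathbb R^N$. Our statistics are $y_j=y(f_j)$.

### 3.2 Case of a single piece

Let $P$ be the law of the configurations given $\xi$, let $P_0$ be their law at $\beta=0$, and let $D$ denote relative entropy. We repeatedly use the entropy inequality
$$\mathbb E\varphi\le D(P\|P_0)+\ln\mathbb E_0e^\varphi .\tag{5}$$
When $D$ is bounded, it shows that convergence in $P_0$-probability implies convergence in $P$-probability.

Put $X_v=\xi\cdot\sigma^v/\sqrt N$. Every $\sigma^v$ has the Boltzmann law, whose density is proportional to $e^{\beta X_v^2/2}$. Since $\mathbb E_0e^{aX_v}\le e^{a^2/2}$ and $\beta<1$, this density is bounded in some $L^{1+c}(P_0)$. So $X_v$ converges to $\mathcal N(0,1/\gamma)$ with all moments.

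Fix a piece with top $t$, and condition on $\xi$ and on the earlier pieces. Define Gaussian vectors $\tilde y(f)$, for $f\in\mathcal H_k$, as follows. The component along $\xi/\sqrt N$ is $\Xi(f)$ conditioned on $x_t=X_t$. The orthogonal components are independent white noises.

**Lemma 6.** *The following estimates are uniform over pieces of bounded size and bounded functions $f\in\mathcal H_k$. The errors are uniform for bounded $X_t$.*

*(a) Take boundedly many functions $f$, and boundedly many unit vectors $u$ with $\|u\|_\infty=O(N^{-1/2})$. The joint laws of the $u\cdot y(f)$ and of the $u\cdot\tilde y(f)$ are at bounded-Lipschitz distance $o(1)$.*

*(b) For every unit vector $u$,*
$$\mathbb E(u\cdot y(f))^2=\mathbb E(u\cdot\tilde y(f))^2+o(1),\qquad \mathbb E(u\cdot y(f))^4\le C(1+X_t^4).$$

*(c) On the piece, $D(P\|P_0)\le C(1+X_t^2)$. On its nodes in $O\cup Z$, this relative entropy is at most $o(1)$ plus that of $\Xi$ on $\Pi^+\mathcal H_k$, given $x_t=X_t$, relative to white noise.*

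*For a piece containing a root, the same statements hold without conditioning.*

The proof is in Appendix B. For the functions $f_j$, the conditioning on $x_t$ has no effect, and the $\tilde y(f_j)$ are exactly the vectors of Proposition 4.

### 3.3 Proof of Theorem 1

We prove, for every fixed $r\ge0$, that
$$N^{-1}I(\xi;Y,W)=G_N(1)+r/2-\Phi_{G_N}(r)+o(1).\tag{6}$$
Theorem 1 is the case $r=0$.

Form the clamped function (2) from the vectors $y_j$. Under $P_0$, let $W$ be standard Gaussian. Then
$$\mathbb E\ln\Lambda(\xi)\ \le\ I(\xi;Y,W)+\mathbb E\ln\bar\Lambda\ \le\ D(P_Y\|P_{0,Y})+\frac{Nr}2+\ln\mathbb E_0\bar\Lambda .\tag{7}$$
The first inequality expresses that the true posterior has nonnegative relative entropy with respect to the one defined by $\Lambda$. For the second, write $I=D(P\|P_0)-D(\bar P\|P_0)$ on the data, where $\bar P$ is the average of $P$ over $\xi$. Then apply (5) to $\bar P$ and $\ln\bar\Lambda$.

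We evaluate the terms of (7) in turn.

*The two simple terms.* By Lemma 6(a),
$$N^{-1}\mathbb E\ln\Lambda(\xi)=G_{\Pi^-}(1)+r/2+o_B(1)+o(1).$$
Under $P_0$, given any configuration at the top, the sites of a piece are independent. The $f_j$ remain centered and orthonormal, because products of odd functions are even. The central limit theorem, applied to one piece after another, gives $N^{-1}\ln\mathbb E_0\bar\Lambda\le o_B(1)+o(1)$.

*The relative entropy.* Revealing $Z$ can only increase it. The chain rule then writes it as a sum over pieces, to which we apply Lemma 6(c). Large values of $X_t$ are negligible by the moment bounds.

Each $s_{t_k}$ lies in the sum of the earlier spaces $\Pi^+\mathcal H_l$. By Lemma 5(b) and the chain rule, the Gaussian terms therefore add up to the relative entropy of $\Xi$ on $\bigoplus_k\Pi^+\mathcal H_k$. This is at most its relative entropy on $\Pi^+\mathcal H$, which equals $NG_{\Pi^+}(1)$. Thus
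$$D(P_Y\|P_{0,Y})\le NG_{\Pi^+}(1)+o(N).$$

*The free energy.* Replace the $y_j$ by independent Gaussian vectors, one piece at a time, starting from the last. When piece $k$ is replaced, the other factors of $\Lambda$ define an average $\langle\cdot\rangle$ over patterns. This average is independent of piece $k$ given $\xi$ and the earlier pieces. By observation (B) and Lemma 6(a), the replacement changes
$$\mathbb E\ln\Big\langle\prod_{j\text{ in piece }k}\lambda^B_{\vartheta_j}\Big\rangle$$
by $o(1)$, uniformly in $k$. Proposition 4 now gives
$$N^{-1}\mathbb E\ln\bar\Lambda=\Phi_{G_{\Pi^-}}(r)+o_B(1)+o(1).\tag{8}$$

Insert these estimates in (7) and use (4). Letting $N\to\infty$, then $B\to\infty$, then $\varepsilon\to0$, proves (6). ∎

## 4. Pattern inference

### 4.1 The threshold

*Proof of Theorem 2(1).* Suppose that $\mathbb E(\hat u\cdot\xi)^2\ge cN$ along a subsequence. We may assume that $G_N$ converges uniformly to some $G$.

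For fixed $r>0$, the vector $u'=\mathrm{sign}(\hat u\cdot W)\hat u$ satisfies
$$\mathbb E\,u'\cdot\xi\ge\mathbb E|\hat u\cdot\xi|-C/\sqrt r .$$
Hence $\mathbb E|\mathbb E[\xi\mid Y,W]|^2\ge(c'-o(1))N$, with $c'>0$ independent of $r$. The I-MMSE identity and (6) give $\Phi_G(r)\ge c'r/2$. But $G-\psi^*$ has its unique maximum at $0$, so $\Phi_G(r)=o(r)$ as $r\to0$. This is a contradiction. ∎

*Proof of Theorem 2(2).* Take $r=0$. By (8), we can fix $\varepsilon$ and $c>0$ so that $\mathbb E\ln\bar\Lambda\ge cN$ for every large fixed $B$ and large $N$. Since $|\ln\bar\Lambda|\le BKN$, we have $\bar\Lambda\ge e^{cN/2}$ with probability bounded below. This remains true, up to a power of $N$, if $\xi'$ is averaged over all typical compositions.

Consider the contribution of the patterns with $|\xi'\cdot\xi|\le\eta N$. For each of them, Lemma 6(a) shows that a piece with $|X_t|\le B'$ contributes a factor of conditional mean at most $(1+e^{-B})^M+o_\eta(1)+o(1)$. Every other piece contributes at most $e^{BM}$, and the expected fraction of such pieces is small for large $B'$.

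Choose $B$ large, then $B'$ large, then $\eta$ small. By Markov's inequality, these patterns contribute at most $e^{cN/4}$, with probability as close to one as we wish. So a pattern drawn with weight $\Lambda$ has $|\xi'\cdot\xi|>\eta N$ with probability bounded below. ∎

*Proof of Theorem 2(4).* For a $\pm1$ pattern, Jensen's inequality gives
$$1-2\psi'(r)=e^{-r/2}\,\mathbb E\frac1{\cosh(\sqrt r\zeta)}\ge e^{-r}.$$
Therefore, for $0<q<1$,
$$2\psi^{*\prime}(q)\ge-\ln(1-q)>\frac q{1-q/2}\ge 2G_N'(q)-o(1),$$
and part 1 applies. ∎

### 4.2 Principal components of the reconstructed data

*Proof of Theorem 2(3).* The function $\min(\theta^2,A)$ is Lipschitz. By Lemma 5 we can therefore arrange that $\sum\vartheta_j^2\ge(1+3\eta)N$ for some $\eta>0$. Split the ordered pieces into two consecutive batches, the second having $\sum\vartheta_j^2=\eta N+O(1)$. For a large constant $J$, the algorithm is the following.

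1. Let $E$ be the span of the top $\lfloor N/J\rfloor$ eigenvectors of
$$\mathbf C_1=\frac1N\sum_{\text{batch }1}a_jy_jy_j^T,\qquad a_j=\frac{\vartheta_j}{1+\vartheta_j}.$$
2. Let $\mathbf C_2$ be the compression to $E$ of $N^{-1}\sum_{\text{batch }2}\vartheta_j(y_jy_j^T-1)$.
3. Output at random one of the $J$ eigenvectors of $\mathbf C_2$ with largest absolute eigenvalues.

The $f_j$ are computed in pieces of bounded size, so the cost is polynomial.

*Comparison with Gaussian vectors.* Fix $z$ with large imaginary part, and replace the pieces from last to first as in Section 3.3. Let $\mathcal R=(z-\mathbf C)^{-1}$ be the resolvent without the current piece. Let $\mathbf y$ be the matrix of its vectors and $\mathbf a$ the diagonal matrix of their weights. Adding the piece changes $\mathcal R$ by
$$N^{-1}\mathcal R\,\mathbf y\,\mathbf a\,(1-\mathbf y^T\mathcal R\mathbf y\,\mathbf a/N)^{-1}\mathbf y^T\mathcal R .$$

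For $p=1,2$, the matrix $\mathbf y^T\mathcal R^p\mathbf y/N$ differs from $N^{-1}\mathrm{Tr}\,\mathcal R^p$ times the identity by $o(1)$ in probability. Under $P_0$ its entries have variance $O(1/N)$, and Lemma 6(c) transfers the convergence to $P$.

Now apply Lemma 6(b), by polarization, to the real and imaginary parts of $\mathcal R\xi/\sqrt N$. The expected changes of $\mathrm{Tr}\,\mathcal R$ and of $\xi^T\mathcal R\xi$ agree with their Gaussian values up to $o(1)$. Hence the expected spectral measure of $\mathbf C_1$, and that of $\xi/\sqrt N$ with respect to $\mathbf C_1$, have the same limits as for Gaussian vectors.

*An eigenvalue outside the bulk.* Pass to a subsequence along which $N^{-1}\sum_{\text{batch }1}\delta_{\vartheta_j}\to\nu$. Let $m(z)$ and $m_1(z)$ be the limits of $N^{-1}\mathrm{Tr}(z-\mathbf C_1)^{-1}$ and $N^{-1}\xi^T(z-\mathbf C_1)^{-1}\xi$ for Gaussian vectors. The Marchenko–Pastur equation for real weights [17], and a Schur complement in the direction $\xi$, give
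$$z=\frac1m+\int\frac{a\,d\nu}{1-am},\qquad z=\frac1{m_1}+\int\frac{(1+\vartheta)a\,d\nu}{1-am}.$$
It follows that
$$m_1=\frac m{1-h(m)},\qquad h(m)=\int\frac{m\,\vartheta^2\,d\nu}{1+\vartheta(1-m)} .$$

The function $h$ increases from $0$ to $h(1)\ge1+2\eta$, so $h(m_*)=1$ for some $m_*\in(0,1)$. For $0<m\le m_*$,
$$-m^2z'(m)=1-\int\frac{m^2\vartheta^2\,d\nu}{[1+\vartheta(1-m)]^2}>1-h(m)\ge0,$$
because $m<1+\vartheta(1-m)$. So $m(z)$ is real and analytic from $+\infty$ down to a point below $z(m_*)$. Thus $z(m_*)$ lies above the bulk, and $m_1$ has a simple pole there. Its residue is bounded below uniformly in the subsequence.

Writing $\xi_E$ for the projection of $\xi$ on $E$, we conclude that $\mathbb E|\xi_E|^2\ge(c-o(1))N$, with $c>0$ independent of $J$.

*Second batch.* Put $u=\xi_E/|\xi_E|$. By Lemma 6(b) and the law of large numbers for martingales,
$$u^T\mathbf C_2u=\eta|\xi_E|^2/N+o(1)\quad\text{in probability.}\tag{9}$$

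Let $\Delta$ be the Euclidean norm of the $J$ largest absolute eigenvalues of $\mathbf C_2$. It is the supremum of $\mathrm{Tr}\,\mathbf Q\mathbf C_2$ over symmetric $\mathbf Q$ on $E$ of rank at most $J$ and Frobenius norm one. This set has a $\frac14$-net of size $e^{CJ\dim E}\le e^{CN}$, and $\Delta$ is at most twice the maximum over the net.

Condition on the first batch. Under $P_0$, the Hanson–Wright inequality [18], applied piece by piece, gives $\mathbb E_0\exp(cN\,\mathrm{Tr}\,\mathbf Q\mathbf C_2)\le e^{CN}$. The second batch has expected relative entropy $O(N)$. So (5) yields $\mathbb E\Delta\le C$, with $C$ independent of $J$.

With probability bounded below we therefore have $|\xi_E|^2\ge cN/2$, $u^T\mathbf C_2u\ge c'$ and $\Delta\le C'$. The eigenvalues after the first $J$ are at most $C'/\sqrt J\le c'/2$ in absolute value, once $J$ is large. Hence $u$ has squared projection at least $c'/(2C')$ on the first $J$ eigenvectors. Since $\hat u\cdot\xi=|\xi_E|\,\hat u\cdot u$, the algorithm recovers the pattern. ∎

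## 5. Some particular cases

### 5.1 Independent measurements

If $T$ consists of $\alpha N$ measured roots, every $\theta_j$ equals $\beta/\gamma$. For a $\pm1$ pattern, the stationarity conditions of Theorem 1 are
$$q=\mathbb E\tanh(r+\sqrt r\zeta),\qquad r=\frac{\alpha\beta^2q}{(1-\beta)[1-(1-q)\beta]} .$$
These are the saddle-point equations of [1], with $t=q$ and $r=\alpha\hat q=\alpha\hat t/2$. The two expressions for the entropy then coincide.

### 5.2 A single trajectory

Here $\hat\Gamma=\Gamma_1$, so the $1+\theta_j$ are the eigenvalues of $\Gamma_1^{-1}\Gamma_\gamma$. The matrix $\Gamma_a$ is Toeplitz with symbol
$$f_a(\omega)=\sum_{k\in\mathbb Z}\frac{2\tau}{a^2\tau^2+(\omega+2\pi k)^2},$$
which decreases with $a$. So the $\theta_j$ are nonnegative and bounded for $0<\beta<1$. The inverses of the $\Gamma_a$ are circulant up to bounded rank, so the $1+\theta_j$ are asymptotically distributed as $f_\gamma/f_1$. Parts 3 and 4 of Theorem 2 give Corollary 3(a).

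As $\beta\to1$ we find $\alpha_c\sim\tau\coth^2(\tau/2)(1-\beta)^3$, against $(1-\beta)^2$ for independent measurements. Near the critical point, correlated measurements have the lower threshold.

### 5.3 A binary phylogeny

Put $\rho=e^{-\ell}$ and $b=e^{-\gamma\ell}$. The condition $\gamma\ell\le\frac14\ln2$ reads $2b^4\ge1$.

Suppose that it holds. In each subtree of height two, take sibling leaves $1,2$ with parent $u$, and a cousin leaf $3$. Put
$$f=(s_1s_2-\rho^2)s_3 .$$
These functions have norm at most one. They have zero mean given the roots of their subtrees, so they are orthogonal. A direct computation shows that the projection of $f$ on the span of the spins is $\rho^4(s_1+s_2-2\rho s_u)$.

For a node $v$ of height $k$, let $F_v$ be $2^{-(k-2)/2}$ times the sum of the functions $f$ below $v$. The innovation of $x$ at $v$ enters $\Xi(F_v)$ with coefficient
$$2^{k/2}\rho^4(b-\rho)\,b^{k-1},$$
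which is nonzero because $\beta\ne0$. It does not enter $\Xi(F_{v'})$ for any other $v'$ of height $k$. Hence $\mathrm{Var}\,\Xi(F)\ge c(2b^2)^k\|F\|^2$ on the span of these $F_v$.

By the min-max principle, at least $L2^{-k}$ eigenvalues are at least $c(2b^2)^k-1$. For every large $k$, those with rank between $L2^{-k-1}$ and $L2^{-k}$ contribute at least $c'L(2b^4)^k\ge c'L$ to $\sum\min(\theta_j^2,A)$, once $A$ is large enough. Using enough values of $k$, Theorem 2(3) applies for any $\alpha>0$.

Suppose now that $2b^4<1$. In the orthonormal basis of Appendix A, $|\mathcal K_{uv}|\le Ce^{-\gamma d(u,v)}$. Grouping pairs by the height of their common ancestor gives
$$\sum_j\theta_j^2\le\|\mathcal K\|_F^2\le CL\sum_k2^{-k}\Big(\sum_{i\le k}(2b^2)^i\Big)^2\le C'L .$$
Together with Lemma 5(a), this yields $G_N(q)\le C\alpha q^2$. A centered prior has $\psi(r)\le Cr^2$, so $\psi^*(q)\ge cq^2$. Theorem 2(1) applies for small $\alpha$, which proves Corollary 3(b).

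## 6. Conclusion

For one paramagnetic pattern, a tree satisfying (H) gives the same inference entropy, to leading order, as independent Gaussian measurements of strengths $\theta_j$. To reach this information, one reconstructs the ancestral spins locally, site by site, before looking for principal components.

Our results assume a known tree, two states per site and no external field. We have not treated several patterns. We also do not know whether an efficient algorithm exists when the condition of Theorem 2(2) holds and that of Theorem 2(3) fails.

## Appendix A. Details of the decomposition

We prove Lemma 5. Let $v^-$ be the parent of $v$ and $\ell_v$ the length between them, with $\ell_v=\infty$ for a root. The increments
$$\delta_v=s_v-e^{-\ell_v}s_{v^-}$$
are orthogonal and bounded by $2$, with norms $e_v=(1-e^{-2\ell_v})^{1/2}$. Similarly
$$x_v=e^{-\gamma\ell_v}x_{v^-}+c_v\zeta_v,\qquad c_v^2=(1-e^{-2\gamma\ell_v})/\gamma,$$
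with independent standard Gaussian innovations $\zeta_v$. Therefore
$$\Xi(\delta_v)=c_v\zeta_v+(e^{-\gamma\ell_v}-e^{-\ell_v})x_{v^-}.\tag{10}$$

Write $\Xi(\delta_v)/e_v=((1+V)\zeta)_v$. In the orthonormal basis $\delta_v/e_v$ we have $\mathcal K=V+V^T+VV^T$. The entry $V_{vw}$ vanishes unless $w$ is $v$ or one of its ancestors, and
$$|V_{vw}|\le Ce_ve_w\,e^{-\gamma d(v,w)}.\tag{11}$$
Each row of $V$ thus has bounded squared norm. Its entries beyond distance $R$ contribute $O(e^{-2\gamma R})$ to it. Exchanging the two rates shows that the rows of $(1+V)^{-1}$ are also bounded.

*(a)* For $\mathcal K$ itself,
$$\sum\frac{\theta^2}{1+\theta}\le\|1+V\|_F^2+\|(1+V)^{-1}\|_F^2\le C|T| .$$
By interlacing, compression can only decrease this sum. It equals $2NG_{\Pi'}'(1)$, which gives the Lipschitz bound.

The map $\theta\mapsto g_\theta(q)$ has Lipschitz constant at most $1/(1-q)$. Lidskii's inequality gives the last assertion for $q\le1-\sqrt\varepsilon$, and the Lipschitz bound in $q$ extends it to $[0,1]$.

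*(b)* The projection of $f\in\mathcal H_k$ on the spins involves only the $\delta_v$ of piece $k$. By (10), $\Xi(f)$ is a combination of $x_{t_k}$, of the innovations in the piece, and of the white noise on $\mathcal H_k$. The last two are independent of all earlier variables.

*(c) A bounded part of $\mathcal K$.* Choose $R$ large. By (H), all but a small multiple of $N$ nodes have at most $M_1$ nodes within distance $2R$. Let $V_1$ keep the entries $V_{vw}$ for these nodes $v$ and for $d(v,w)\le R$. Then $V_1$ has at most $M_1$ entries in each row and column, and $\|V-V_1\|_F^2/N$ is as small as we wish.

Put $\mathcal K_1=V_1+V_1^T+V_1V_1^T$. By the Cauchy–Schwarz inequality we can ensure that $\|\mathcal K-\mathcal K_1\|_1\le\varepsilon N/2$. By (11),
$$\mathcal K_1=\sum_{u,v}\kappa_{uv}\,\delta_u\otimes\delta_v,\qquad\|\kappa\|\le CM_1^2 .$$
It therefore suffices to obtain, for arbitrarily small $\eta$,
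$$\sum_v\|(\Pi^+-\Pi^-)\delta_v\|^2\le C\eta N.\tag{12}$$

*The set $Z$.* Work upwards from the leaves. When the remaining subtree of a node has at least $M_0$ nodes, put that node in $Z$ and remove the subtree. Then close $Z$ under most recent common ancestors. This gives $|Z|\le2KN/M_0$. Every piece has at most $M_0$ nodes and contains at most one node of $Z$.

For any fixed $R'$, (H) shows that at most $\eta N$ nodes lie within distance $R'$ of $Z$, once $M_0$ is large. Taking $R'\ge K$, at most $\eta N$ pieces have a top.

*Local reconstruction.* Let $\hat\delta_v$ be the conditional mean of $\delta_v$ given the measured spins of its piece. The function $\Pi^+\delta_v$ conditions in addition on at most two boundary spins.

Under any conditioning on spins, the spins along a path form a Markov chain. Across an edge with $\tanh J=e^{-\ell}$, its contraction coefficient is
$$\tfrac12[\tanh(h+J)-\tanh(h-J)]\le e^{-\ell},$$
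where $h$ is an effective field. Hence $|\Pi^+\delta_v-\hat\delta_v|\le Ce^{-d(v,Z)}$. For large $R'$, the squares of these errors sum to $O(\eta N)$.

*The spaces $\mathcal U_k$.* The operator $\mathcal A_k=\sum_{v\text{ in piece }k}\hat\delta_v\otimes\hat\delta_v$ has norm at most one. Take the span of its eigenvectors with eigenvalue at least $\eta$. A unit vector in this span is a combination of the $\hat\delta_v$ whose coefficients have norm at most $\eta^{-1/2}$. It is therefore bounded by $2\sqrt{M_0/\eta}$.

If the piece has a top, impose the two linear conditions $f\perp s_{t_k}$ and $\mathrm{Cov}(\Xi(f),x_{t_k})=0$. The result is $\mathcal U_k$. The squared distances of the $\hat\delta_v$ to $\mathcal U_k$ sum to at most $\eta$ times the size of the piece, plus $2$ if it has a top. This proves (12).

Finally, the block of $1+V$ belonging to a piece is triangular, with bounded entries and a diagonal bounded below. This gives the variance bounds. ∎

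## Appendix B. Details of the evaluation for a single piece

We prove Lemma 6. Run through the edges of the piece one after another, parents first. Let $\tau$ be the accumulated time, $\sigma(\tau)$ the current configuration, and $X(\tau)=\xi\cdot\sigma(\tau)/\sqrt N$. On each edge,
$$d\sigma_i+\sigma_i\,d\tau=\tanh h_i\,d\tau+dM_i,$$
where the $M_i$ are orthogonal martingales with brackets $2(1-\sigma_i\tanh h_i)\,d\tau$. Also $h_i=\beta\xi_iX/\sqrt N+O(1/N)$.

Gronwall's inequality gives $\mathbb E|X(\tau)|^p\le C_p(1+|X_t|^p)$. Up to $o(1)$ in $L^2$,
$$dX=-\gamma X\,d\tau+N^{-1/2}\sum_i\xi_i\,dM_i.\tag{13}$$

**Proof of (a) and (b).** Consider the neutral conditional mean of $f$ given the history up to $\tau$. Let $w(\tau)$ be half the difference between its values when the current spin is $+1$ and $-1$. Then $|w|\le\|f\|_\infty$. Since $f$ is odd, $w$ is even, so its neutral law does not depend on the top spin. Along every path,
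$$y_i(f)=\int w_i\,(d\sigma_i+\sigma_i\,d\tau).$$

Thus $u\cdot y(f)$ is the sum of the martingale $\mathcal M_u(f)=\sum_iu_i\int w_i\,dM_i$, which has bounded jumps and bracket, and of a drift bounded by $C\int(1+|X|)\,d\tau$. This gives the bound on the fourth moment.

Couple each site with a neutral copy that uses the same clock and the same uniform variables. The two differ with probability $O(N^{-1/2})$. With $\bar w=\mathbb E_0w$, the law of large numbers for the neutral copies gives
$$u\cdot y(f)=\mathcal M_u(f)+\frac{u\cdot\xi}{\sqrt N}\,\beta\int\bar w\,X\,d\tau+o(1)\quad\text{in }L^2.\tag{14}$$

By the same coupling, the expected bracket of $\mathcal M_u(f)$ and $\mathcal M_{u'}(f')$ is
$$2(u\cdot u')\int\mathbb E_0[ww']\,d\tau+o(1).$$
Over the whole piece this equals $(u\cdot u')\langle f,f'\rangle+o(1)$. For the vectors in (a), the brackets concentrate and the jumps tend to zero. By the martingale central limit theorem [19], the martingales in (13) and (14) are then jointly asymptotically Gaussian. Uniformity follows by passing to subsequences.

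It remains to identify the limit.

- By (13), $X$ becomes the Ornstein–Uhlenbeck process of rate $\gamma$ started at $X_t$. This treats $u=\xi/\sqrt N$ and $f=\delta_v$.
- Let $f$ be orthogonal to the spins at the nodes. Then it is orthogonal to the spin at every intermediate time, whose conditional mean is an odd, hence linear, function of the two endpoints. So $\bar w=0$, and we obtain a white noise independent of $X$. The decomposition of $f$ into these two parts preserves boundedness, because $|\langle f,\delta_v\rangle|\le C\|f\|_\infty e_v^2$.
- For $u\perp\xi$, the drift in (14) vanishes, and so do the brackets with the direction $\xi$.

This proves (a). For (b), solve the linear equation (13) and insert the result in (14). The second moment then involves only expected brackets, which were computed for all unit vectors.

If the piece contains a root, condition first on it, and add to $y(f)$ the appropriate multiple of its configuration $\sigma$. The density of $\sigma$, proportional to $e^{\beta X^2/2}$, is bounded in $L^{1+c}(P_0)$. This gives the limit law and the fourth moment of $u\cdot\sigma$. A Taylor expansion of the density in two spins gives $\mathbb E\sigma_i\sigma_j=\beta\xi_i\xi_j/(\gamma N)+o(1/N)$ uniformly for $i\ne j$, which gives the second moment.

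**Proof of (c).** The flip rates are $\frac12(1-\sigma_i\tanh h_i)$ under $P$ and $\frac12$ under $P_0$. With $\phi(a)=a\ln a-a+1$, the relative entropy of the full histories is
$$D_{\rm full}=\mathbb E\int\tfrac12\sum_i\phi(1-\sigma_i\tanh h_i)\,d\tau=\frac{\beta^2}4\int\mathbb EX^2\,d\tau+o(1).$$
The first expression is at most $C(1+X_t^2)$. The second tends to the relative entropy between the Ornstein–Uhlenbeck processes of rates $\gamma$ and $1$. A root adds $g_{\beta/\gamma}(1)+o(1)$, in the spin model as in the Gaussian one.

Subdivide the edges finely. As seen above, this does not change $\Xi$ on $\mathcal H$. Let $\varphi$ be the Gaussian log-likelihood ratio of the increments $X_v-e^{-\ell_v}X_{v^-}$, truncated at a high level. Before truncation it is a quadratic polynomial with bounded coefficients, by (10). Given $\eta>0$, the subdivision and the truncation can be chosen so that
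$$\mathbb E\varphi-\ln\mathbb E_0e^\varphi\ge D_{\rm full}-\eta-o(1).$$

Let $Y^+$ denote the configurations at the nodes in $O\cup Z$. The chain rule, and (5) conditionally on $Y^+$, give
$$D(P_{Y^+}\|P_{0,Y^+})\le\eta+\mathbb E\ln\frac{\mathbb E_0[e^\varphi\mid Y^+]}{\mathbb E_0e^\varphi}+o(1).\tag{15}$$

Under $P_0$, given $Y^+$, the sites are independent. The increments have conditional means $\xi\cdot y(\Pi^+\delta_v)/\sqrt N$, and their conditional covariance concentrates by the law of large numbers. By the central limit theorem, $\mathbb E_0[e^\varphi\mid Y^+]$ is close in probability to the corresponding conditional expectation for white noise, evaluated at these means. The same holds under $P$, since $D_{\rm full}$ is bounded.

The logarithm in (15) is bounded, so by part (a) its expectation tends to the Gaussian analogue. By (5), that is at most the relative entropy of $\Xi$ on $\Pi^+\mathcal H_k$, given $x_t=X_t$. Letting $\eta\to0$ ends the proof. ∎
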